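\documentclass[11pt,a4paper]{article}

\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\bX}{\boldsymbol X}

\title{The Monte Carlo star discrepancy from\\ $O(d)$-wise independent coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

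\begin{abstract}
Suzuki obtained the bound $O(\sqrt{d/N})$ for the star discrepancy of $N$
uniform points in $[0,1)^d$ when any $O(d(1+\log(1+N/d)))$ of the
\emph{points} are independent. We show that it is enough for any $O(d)$ of
their $dN$ \emph{scalar coordinates} to be independent. Let $u\in(0,1)$ and
$D=d+\log((1-u)^{-1})+2$. There is an absolute constant $C_0$, which we do not
compute, such that $\lceil C_0D\rceil$-wise independent uniform coordinates
give discrepancy at most $\frac53\sqrt{D/N}$ with probability at least $u$,
for every $N$. The order $d$ is optimal for a statement covering all $N$,
since $(2d-1)$-wise independence does not force the discrepancy to tend to
zero. With independence order $C_\varepsilon d$, the distribution function of
the discrepancy agrees with that for independent points up to a shift
$\varepsilon\sqrt{d/N}$ and an error $e^{-d}$, uniformly in $N$. For fixed
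$u$, a single scalar polynomial over a finite field attains the Monte Carlo
order with $O(d\log(2dN))$ random bits.
\end{abstract}

\medskip
\noindent\textbf{Keywords.}
Star discrepancy, inverse star discrepancy, bounded independence, chaining,
Hoeffding decomposition, random-bit complexity.

\noindent\textbf{2020 Mathematics Subject Classification.}
11K38, 60E15, 65C05, 65C10.

\section{Introduction}

For $z\in[0,1]^d$ let $B_z=\prod_{j=1}^d[0,z_j)$ be the anchored box with
corner $z$, and let $\lambda$ denote Lebesgue measure. The star discrepancy of
points $\bX_1,\ldots,\bX_N\in[0,1)^d$, counted with multiplicity, is
\[
D_N^*=D_N^*(\bX_1,\ldots,\bX_N)
=\sup_{z\in[0,1]^d}
\Bigl|\frac1N\sum_{n=1}^N\ind_{B_z}(\bX_n)-\lambda(B_z)\Bigr|.
\]
It controls the error of the corresponding quadrature rule through the
Koksma--Hlawka inequality.

Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} used independent
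uniform points to show that $O(d\varepsilon^{-2})$ points suffice for
discrepancy $\varepsilon$. Neither exponent can be lowered \cite{Hin04,Dic26}.
Aistleitner \cite{Ais11} made the constant explicit by dyadic chaining, and the
best value we know of in the literature is the existence bound
$2.3463\sqrt{d/N}$ of \cite{Suz26a}. For independent points and $N\ge d$, the
expected discrepancy is of exact order $\sqrt{d/N}$ \cite{Doe14}.

Suzuki \cite{Suz26b} asked how much independence this bound needs. For a
success probability $u\in(0,1)$, put
\begin{equation}\label{eq:D}
D=d+\log((1-u)^{-1})+2 .
\end{equation}
His main theorem gives $D_N^*\le\frac72\sqrt{D/N}$ with probability at least
$u$ for $k_0$-wise independent uniform points, where
$k_0=O(d(1+\log(1+N/d)))$ for fixed $u$. This hypothesis makes all $dk_0$
coordinates of any $k_0$ points jointly independent. His realization over a
finite field uses $O(d^2(1+\log(1+N/d))\log N)$ random bits.

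We assume only that any $k$ of the $dN$ scalar coordinates are independent and
uniform. For equal $k$ this is weaker than $k$-wise independence of uniform
points: it guarantees independence of only $\lfloor k/d\rfloor$ whole points.
Our main result, Theorem~\ref{thm:main}, is that
\[
k\ge C_0D
\quad\Longrightarrow\quad
D_N^*\le\frac53\sqrt{\frac DN}
\quad\text{with probability at least }u,
\]
for all $d$, $N$ and $u$, with an absolute constant $C_0$. For fixed $u$, the
number of scalars required to be jointly independent thus falls from order
$d^2(1+\log(1+N/d))$ to order $d$, and the constant in the bound falls from
$7/2$ to $5/3$. No theorem valid for all $N$ can use fewer than $2d$
(Proposition~\ref{prop:lower}). In contrast to Suzuki's $k_0$, our $C_0$ is
not explicit, and the proof would give a large value.

The bound comes from a two-sided comparison. Theorem~\ref{thm:transfer} says
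that for $k\ge C_\varepsilon d$ the law of $D_N^*$ is the Monte Carlo law up to
a shift $\varepsilon\sqrt{d/N}$ and an error $e^{-d}$ in probability. In
particular, if $d\to\infty$, $k/d\to\infty$ and $N\ge d$, then $D_N^*$ divided
by the expected discrepancy of independent points tends to $1$ in probability
(Corollary~\ref{cor:ratio}). In this regime even the leading constant is that
of full independence.

Matching the moments of box counts, as in \cite{Suz26b}, cannot give these
results. When $k=O(d)$, only boundedly many of these moments are determined,
while there are exponentially many boxes to control. We compare characteristic
functions instead. This gives failure probability $e^{-Ld}$ for one set, where
$L$ is a large constant. That is still too weak for dyadic chaining, whose
$h$th level has entropy of order $hd$. We therefore replace the brackets at
fine scales by unions of few cells, each of which depends on few bits of the
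corner $z$. A last argument compares the maxima over the remaining finite
family of boxes.

Several ingredients have earlier sources. Even et al.\ \cite{EGLNV98} showed
that $k$-wise independent coordinates give one point the correct box
probabilities up to $2^{-\Omega(k)}$; a quantitative form of this is applied to
Korobov's $p$-sets in \cite{Kor26}, with a quasi-polynomial bound. Products and
characteristic functions under limited independence are studied in
\cite{KNW10,GY14,GKM18}. The telescoping in Lemma~\ref{lem:fourier} is in the
spirit of Forbes and Kelley \cite{FK18}. Our cells follow the hyperbolic-cross
idea of Smolyak \cite{Smo63}. The use of $L^2$ approximations to a first-index
partition in Proposition~\ref{prop:max} goes back to Bazzi and Razborov
\cite{Baz09,Raz09}. The constant $5/3$ comes from Cairoli's maximal inequality
\cite{Cai70}. To our knowledge, the rate $\sqrt{d/N}$ has not previously been
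obtained from $O(d)$-wise independent coordinates.

Section~\ref{sec:fourier} treats a single set, Section~\ref{sec:chain} carries
out the chaining, and Section~\ref{sec:transfer} proves the main results.
Section~\ref{sec:field} gives the algebraic construction.

\section{Independent coordinates and a Fourier estimate}
\label{sec:fourier}

\begin{definition}
The random points $\bX_n=(X_{n,1},\ldots,X_{n,d})$, $1\le n\le N$, have
\emph{$k$-wise independent coordinates} if every $X_{n,j}$ is uniform on
$[0,1)$ and every family of at most $k$ of these $dN$ variables is independent.
\end{definition}

Throughout, $\QQ$ is the law on $[0,1)^{dN}$ of such points, and $\PP$ is the
law of fully independent uniform points. Note that $\PP$ is an admissible
choice of $\QQ$ for every $k$. We write $\|\cdot\|_p$ for the norm of
$L^p(\PP)$ and $\|\cdot\|_\QQ$ for the norm of $L^2(\QQ)$. The letter $C$
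denotes absolute constants that may change from line to line.

A complex function on $[0,1)^{dN}$ has \emph{degree at most $m$} if it is a
finite sum of bounded Borel functions, each depending on at most $m$ scalar
coordinates. The degree of a product is at most the sum of the degrees, and
\[
\E_\QQ f=\E_\PP f\qquad\text{whenever $f$ has degree at most $k$.}
\]
Let $E_e$ denote integration in the coordinate $e$. A bounded Borel function
has the Hoeffding decomposition $f=\sum_If_I$, where $I$ runs over sets of
coordinates and $f_I=\prod_{e\in I}(1-E_e)\prod_{e\notin I}E_ef$. The
components are defined everywhere and are orthogonal in $L^2(\PP)$. Put
\[
\Pi_mf=\sum_{|I|\le m}f_I,\qquad
\|f\|_{[\omega]}^2=\sum_I\omega^{|I|}\|f_I\|_2^2,\qquad
\|f\|_*=\|f\|_{[\sqrt2]} .
\]
We use the same notation for functions of one point. These norms are
multiplicative on products of functions of disjoint sets of coordinates. Hence
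\begin{equation}\label{eq:boxnorm}
\|\ind_{B_z}\|_{[2]}^2=\prod_{j=1}^d\bigl(z_j^2+2z_j(1-z_j)\bigr)\le1 .
\end{equation}
The Cauchy--Schwarz inequality and the definitions give
\begin{equation}\label{eq:norms}
\|f\|_*^2\le\|f\|_2\|f\|_{[2]},
\qquad
\|f-\Pi_mf\|_2^2\le2^{-m/2}\|f\|_*^2 .
\end{equation}

For a Borel set $A\subset[0,1)^d$ put
\[
S_A=\frac1{\sqrt N}\sum_{n=1}^N\bigl(\ind_A(\bX_n)-\lambda(A)\bigr).
\]
For $0<\sigma\le1$, call $A$ \emph{$\sigma$-small} if
$\|\ind_A\|_*\le\sigma^3$. Such a set satisfies $\lambda(A)\le\sigma^6$. By
\eqref{eq:boxnorm}, anchored boxes are $1$-small.

\begin{lemma}[Approximation of the exponential]\label{lem:fourier}
Let $A$ be $\sigma$-small, let $m\ge d$ be an integer, and let $k\ge8m$. If
$\theta$ is real and $|\theta|\le\sqrt m/(4\sigma)$, then
\[
\bigl\|e^{\ii\theta S_A}-\Pi_me^{\ii\theta S_A}\bigr\|_\QQ\le Ce^{-m/30}.
\]
\end{lemma}

\begin{proof}
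The function $e^{\ii\theta S_A}$ is a product of $N$ factors, one for each
point. Up to a constant of modulus one, the $n$th factor equals
$1+(e^{\ii\theta/\sqrt N}-1)\ind_A(\bX_n)$. Its mean has modulus at most one,
so its squared $*$-norm is at most $1+\theta^2\sigma^2/N$. By
\eqref{eq:norms}, every product $\Phi$ of some of the factors satisfies
\begin{equation}\label{eq:tail}
\|\Phi-\Pi_m\Phi\|_2\le\bigl(2^{-m/2}e^{m/16}\bigr)^{1/2}\le e^{-m/8}.
\end{equation}

Let $R=\min\{N,\lceil e^{m/12}\rceil\}$, and divide the points into $R$
nonempty groups of size at most $2N/R$. Write $\theta S_A=Y_1+\cdots+Y_R$
accordingly. Put $\Phi_b=e^{\ii(Y_1+\cdots+Y_b)}$ and $\Psi_b=\Pi_m\Phi_b$,
with $\Phi_0=\Psi_0=1$. Then
\[
\Phi_R-\Psi_R=\sum_{b=1}^R\bigl(\Psi_{b-1}e^{\ii Y_b}-\Psi_b\bigr)
\prod_{c>b}e^{\ii Y_c}.
\]
The products on the right have modulus one, so
\begin{equation}\label{eq:telescope}
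\|\Phi_R-\Psi_R\|_\QQ\le\sum_{b=1}^R\|\Psi_{b-1}e^{\ii Y_b}-\Psi_b\|_\QQ .
\end{equation}

If $R=N$, put $T_b=e^{\ii Y_b}$ and $\rho_b=0$. If $R<N$, put
$T_b=1+\ii Y_b-Y_b^2/2$ and $\rho_b=|Y_b|^3$. In both cases $T_b$ has degree at
most $2d$, $\rho_b^2$ has degree at most $6d$, and
$|e^{\ii Y_b}-T_b|\le\rho_b$. The functions $|\Psi_{b-1}T_b-\Psi_b|^2$ and
$|\Psi_{b-1}|^2\rho_b^2$ have degree at most $2m+6d\le k$. Therefore
\begin{align*}
\|\Psi_{b-1}e^{\ii Y_b}-\Psi_b\|_\QQ
&\le\|\Psi_{b-1}T_b-\Psi_b\|_2+\|\Psi_{b-1}\rho_b\|_2\\
&\le\|\Psi_{b-1}e^{\ii Y_b}-\Psi_b\|_2+2\|\Psi_{b-1}\rho_b\|_2
\le2e^{-m/8}+2\|\rho_b\|_2 .
\end{align*}
The last step uses \eqref{eq:tail}, the bound $\|\Psi_{b-1}\|_2\le1$, and the
independence of $\Psi_{b-1}$ and $\rho_b$ under $\PP$.

Since $\|\ind_A-\lambda(A)\|_6\le\sigma$, the Marcinkiewicz--Zygmund inequality
gives $\|Y_b\|_6\le C|\theta|\sigma R^{-1/2}\le C\sqrt{m/R}$. So
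$\sum_b\|\rho_b\|_2\le Cm^{3/2}R^{-1/2}\le Cm^{3/2}e^{-m/24}$ if $R<N$, and the
sum is zero otherwise. Also $Re^{-m/8}\le2e^{-m/24}$. Insert these bounds in
\eqref{eq:telescope}.
\end{proof}

We next pass to tail probabilities. The weight $w$ will be needed in
Section~\ref{sec:transfer}.

\begin{lemma}[Weighted tail comparison]\label{lem:smooth}
Let $A$ be $\sigma$-small, let $m\ge d$ be an integer, and let $k\ge8m$. Let
$w\ge0$ have degree at most $m$ and satisfy $\E_\PP w\le1$. For $S=S_A$ or
$S=-S_A$, every real $t$, and every $\ell\ge1$,
\[
\E_\QQ\bigl[w\ind_{\{S\ge t+8\sigma\ell/\sqrt m\}}\bigr]
\le2\,\E_\PP\bigl[w\ind_{\{S>t\}}\bigr]+4e^{-\ell}+C\|w\|_2e^{-m/40}.
\]
\end{lemma}

\begin{proof}
Put $\Theta=\sqrt m/(4\sigma)$ and
$\chi(\theta)=\E_\QQ[we^{\ii\theta S}]-\E_\PP[we^{\ii\theta S}]$. The function
$w\,\Pi_me^{\ii\theta S}$ has the same mean under both laws, and
$\|w\|_\QQ=\|w\|_2$. Lemma~\ref{lem:fourier}, applied to $\QQ$ and to $\PP$,
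therefore gives
\[
|\chi(\theta)|\le C\|w\|_2e^{-m/30},\qquad0\le\theta\le\Theta .
\]
We also have $|\chi|\le2$. Moreover $|\chi(\theta)|\le2\theta\sigma\|w\|_2$ for
$\theta\ge0$, because $\chi(0)=0$ and $\|S\|_\QQ=\|S\|_2\le\sigma$.

Let $s=\sqrt{2\ell}/\Theta$ and $t'=t+s\sqrt{2\ell}=t+8\sigma\ell/\sqrt m$. The
normal distribution function with mean $t'$ and variance $s^2$ is
\[
\varphi(x)=\frac12+\frac1\pi\int_0^\infty\sin(\theta(x-t'))\,
e^{-s^2\theta^2/2}\,\frac{d\theta}\theta .
\]
Thus
\[
\bigl|\E_\QQ[w\varphi(S)]-\E_\PP[w\varphi(S)]\bigr|
\le\frac1\pi\int_0^\infty|\chi(\theta)|e^{-s^2\theta^2/2}\,\frac{d\theta}\theta
\le C\|w\|_2\,me^{-m/30}+e^{-\ell}.
\]
Here we split the integral at $\sigma^{-1}e^{-m/30}$ and at $\Theta$, and used
$\int_\Theta^\infty e^{-s^2\theta^2/2}\theta^{-1}d\theta\le e^{-\ell}/(2\ell)$.
The claim follows from
$\frac12\ind_{\{x\ge t'\}}\le\varphi(x)\le\ind_{\{x>t\}}+e^{-\ell}$.
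\end{proof}

\begin{corollary}\label{cor:single}
Let $A$ be $\sigma$-small.
\begin{itemize}
\item[(a)] If $\ell\ge d$ and $k\ge328\ell$, then
$\QQ\bigl[|S_A|>C(\sigma\sqrt\ell+\ell/\sqrt N)\bigr]\le Ce^{-\ell}$.
\item[(b)] If $r\ge2$ is even and $k\ge rd$, then
$(\E_\QQ S_A^r)^{1/r}\le Cr(\sigma+1/\sqrt N)$.
\end{itemize}
\end{corollary}

\begin{proof}
Bernstein's inequality \cite[Chapter~2]{BLM13} gives
$\PP[\pm S_A>\sigma\sqrt{2\ell}+\ell/(3\sqrt N)]\le e^{-\ell}$ for all
$\ell>0$. For (a), apply Lemma~\ref{lem:smooth} with $w=1$ and
$m=\lceil40\ell\rceil$. For (b), integrate the tail bound and note that $S_A^r$
has degree at most $rd$.
\end{proof}

\section{Chaining with cells of small entropy}
\label{sec:chain}

A $\delta$-bracketing cover of $[0,1]^s$ is a finite family of pairs $p\le q$
with $\lambda(B_q\setminus B_p)\le\delta$, such that every $z\in[0,1]^s$
satisfies $p\le z\le q$ for one of them. By \cite[Theorem~2.5]{GPW21}, for
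$s\ge1$ and $0<\delta\le1$ there is such a cover with at most
\begin{equation}\label{eq:brackets}
\max\{1,1.1^{s-101}\}\,\frac{s^s}{s!}\,(\delta^{-1}+1)^s\le(6/\delta)^s
\end{equation}
pairs. Accuracy $2^{-g}$ thus costs entropy of order $gd$. The next lemma
lowers this to order $d+g$, at the price of using $2^{O(g)}$ sets for each box.
Call $A$ an \emph{$M$-term set} if $\ind_A$ is a sum of at most $M$ indicators
of anchored boxes with signs $\pm1$.

\begin{lemma}[Cell decomposition]\label{lem:cells}
For every integer $g\ge1$ there is a family $\cC_g$ of $2^g$-term subsets of
$[0,1)^d$, with $\log|\cC_g|\le C(d+g)$, that has the following property. For
every $z\in[0,1]^d$ there are a partition of $[0,1)^d$ into at most $2^{13g}$
members of $\cC_g$, and two disjoint unions $U_g(z)$ and $V_g(z)$ of its cells,
such that
\[
U_g(z)\subset B_z\subset U_g(z)\cup V_g(z),\qquad
\lambda(V_g(z))\le2^{-984g}.
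\]
\end{lemma}

\begin{proof}
Put $W=1000g$. Divide $\{1,\ldots,d\}$ into $\min\{g,d\}$ nonempty blocks of
size at most $\lceil d/g\rceil$.

Consider one block, of size $s$, and let $z'$ be the restriction of $z$ to it.
For $0\le h\le W$ fix a $2^{-h}$-bracketing cover of $[0,1]^s$ satisfying
\eqref{eq:brackets}, and call it level $h$. Level $0$ is the single pair
$((0,\ldots,0),(1,\ldots,1))$. Level $h$ has at most $2^{(h+4)s}$ corners.

Let $(p_W,q_W)$ be a pair of level $W$ enclosing $z'$. For $h=W-1,\ldots,0$,
let $p_h$ be the lower corner of a pair of level $h$ enclosing $p_{h+1}$, and
let $q_h$ be the upper corner of a pair of level $h$ enclosing $q_{h+1}$. Then
\[
p_0\le\cdots\le p_W\le z'\le q_W\le\cdots\le q_0 .
\]
Define
\[
R_h=B_{q_h}\setminus B_{p_h},\qquad
I_h=B_{p_{h+1}}\setminus B_{p_h},\qquad
O_h=B_{q_h}\setminus B_{q_{h+1}}.
\]
We have $R_0=[0,1)^s$ and $\lambda(R_h)\le2^{2-h}$. For $h<W$, the set $R_h$ is
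the disjoint union of $R_{h+1}$, $I_h$ and $O_h$. The set $I_h$ lies in
$B_{z'}$, and $O_h$ is disjoint from $B_{z'}$.

We now classify $x\in[0,1)^d$ by reading its blocks in order, starting with
budget $W$. Suppose the current budget is $v\ge1$. The current block of $x$
lies in exactly one of the sets $R_v$, $I_h$, $O_h$ with $0\le h<v$. If it lies
in $I_h$ or $O_h$, we record that set and pass to the next block with budget
$v-h$. If it lies in $R_v$, we record $R_v$, record $R_0$ for all later blocks,
and call $x$ \emph{undecided}. The products of the recorded sets partition the
cube.

Each factor of a cell is a difference of two nested anchored boxes, so cells
are $2^g$-term sets. The indices $h_b$ of the factors have sum at most $W$. The
number of possible lists of letters $R,I,O$ and indices is therefore at most
\[
3^g\binom{W+g}{g}\le(3e\cdot1001)^g\le2^{13g}.
\]
Let $U_g(z)$ be the union of the cells all of whose factors are of type $I$,
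and let $V_g(z)$ be the union of the undecided cells. Every other cell has a
factor of type $O$ and misses $B_z$. In an undecided cell the indices have sum
exactly $W$, so its measure is at most $4^g2^{-W}$. Hence
$\lambda(V_g(z))\le2^{13g+2g-1000g}\le2^{-984g}$.

Let $\cC_g$ consist of all cells that arise as $z$ varies. Once the letters and
indices are fixed, factor $b$ is determined by two corners, of prescribed
levels at most $h_b+1$. Consequently
\[
\log_2|\cC_g|\le13g+2\lceil d/g\rceil\sum_b(h_b+5)
\le13g+2010(d+g),
\]
where the middle expression is maximized over the possible indices.
\end{proof}

\begin{proposition}[Reduction to finitely many boxes]\label{prop:chain}
For every $\varepsilon\in(0,1)$ there is a constant $C'_\varepsilon$ with the
following property. For every $d$ there is a family $\cB$ of at most
$e^{C'_\varepsilon d}$ anchored boxes such that, for all $N\ge1$, $L\ge d$ and
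$k\ge C'_\varepsilon L$,
\[
\QQ\Bigl[\sqrt N\,D_N^*>\max_{B\in\cB}|S_B|+\varepsilon\sqrt L\Bigr]\le e^{-3L}.
\]
\end{proposition}

\begin{proof}
Let $g_0\ge1$ be an integer, to be chosen in terms of $\varepsilon$, and put
$\delta=2^{-492g_0}$. Fix a $\delta$-bracketing cover of $[0,1]^d$ satisfying
\eqref{eq:brackets}, and let $\cB$ consist of the boxes $B_p$ and $B_q$ for all
its pairs. Then $\log|\cB|\le Cg_0d$.

Put $y=N/L$. By monotonicity,
$\sqrt ND_N^*\le\max_{\cB}|S_B|+\sqrt N\delta$. If $y\le\delta^{-1}$, the last
term is at most $\sqrt{\delta L}$, which suffices for large $g_0$. Assume from
now on that $y>\delta^{-1}$. Put $g_i=2^ig_0$, and let $H$ be the least index
with $2^{984g_H}\ge y^2$. Then $H\ge1$ and $2^{984g_H}<y^4$.

\emph{The chain.} Fix $z$ and a pair $(p,q)$ of the cover enclosing it. At
stage $-1$, use the partition of the cube into the $2$-term sets $B_p$,
$B_q\setminus B_p$ and $[0,1)^d\setminus B_q$, and put $U_{-1}=B_p$. At stage
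$i\ge0$, use the partition from Lemma~\ref{lem:cells} with $g=g_i$, and let
$U^{(i)}=U_{g_i}(z)$. Write also $U^{(-1)}=U_{-1}$.

For $0\le i\le H$, the common refinement of the partitions of stages $i-1$ and
$i$ has at most $2^{20g_i}$ cells. They are $4^{g_i}$-term sets, because an
intersection of anchored boxes is an anchored box. Both
$U^{(i)}\setminus U^{(i-1)}$ and $U^{(i-1)}\setminus U^{(i)}$ are unions of such
cells. Both have measure at most $2^{-492g_i}$, since they lie in
$B_z\setminus U^{(i-1)}$ and $B_z\setminus U^{(i)}$ respectively. The set
$V=V_{g_H}(z)$ has the same two properties for $i=H$, and monotonicity gives
\[
|S_{B_z}-S_{U^{(H)}}|\le|S_V|+\sqrt N\lambda(V)\le|S_V|+\sqrt N/y .
\]
Let $\cF_i$ be the family of all cells of measure at most $2^{-492g_i}$ that
occur in the $i$th common refinement for some $z$. We obtain the deterministic
estimate
\begin{equation}\label{eq:chain}
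\sqrt ND_N^*\le\max_{B\in\cB}|S_B|
+2\sum_{i=0}^H2^{20g_i}\max_{A\in\cF_i}|S_A|+\sqrt{L/y}.
\end{equation}
By Lemma~\ref{lem:cells} and \eqref{eq:brackets},
$\log|\cF_i|\le C(g_0d+g_i)$. By \eqref{eq:boxnorm} and \eqref{eq:norms}, each
$A\in\cF_i$ satisfies $\|\ind_A\|_*^2\le2^{-246g_i}4^{g_i}$. So $A$ is
$\sigma_i$-small with $\sigma_i=2^{-40g_i}$.

\emph{The union bound.} Put $\ell_i=C_1(g_0L+g_i)$, where $C_1\ge1$ is a large
absolute constant, and assume $k\ge656C_1g_0L$. We claim that each $A\in\cF_i$
satisfies
\begin{equation}\label{eq:level}
|S_A|\le C2^{3g_i}\bigl(\sigma_i\sqrt L+L/\sqrt N\bigr)
\end{equation}
outside an event of $\QQ$-probability at most $Ce^{-\ell_i}$, with constants
$C$ that may depend on $C_1$ only in \eqref{eq:level}.

If $g_i\le L$, then $\ell_i\le2C_1g_0L$, and the claim follows from
Corollary~\ref{cor:single}(a) and $g_0\le2^{g_i}$. If $g_i>L$, let
$r=2\lceil C_1g_0\rceil$. Then $rd\le k$ and $\ell_i/r\le g_i$. By
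Corollary~\ref{cor:single}(b) and Markov's inequality,
$|S_A|\le Cre^{g_i}(\sigma_i+1/\sqrt N)$ outside an event of probability at
most $e^{-\ell_i}$. This again gives \eqref{eq:level}.

For large $C_1$ we have $|\cF_i|\cdot Ce^{-\ell_i}\le2^{-i-1}e^{-3L}$. So
\eqref{eq:level} holds for all $i\le H$ and all $A\in\cF_i$ with probability at
least $1-e^{-3L}$. Since $2^{23g_H}\le y^{1/10}$, the last two terms of
\eqref{eq:chain} are then at most
\[
C\sqrt L\,\Bigl(\sum_{i\ge0}2^{-17g_i}+y^{1/10-1/2}\Bigr)
\le C2^{-17g_0}\sqrt L .
\]
This is at most $\varepsilon\sqrt L$ for large $g_0$.
\end{proof}

\section{Transfer of the distribution and discrepancy bounds}
\label{sec:transfer}

A union bound over $\cB$ would already give the order $\sqrt{d/N}$. To keep the
constant, we compare the laws of the maximum. We need the following theorem of
Bourgain \cite{Bou80}; see \cite[Theorem~10.39]{OD14}. On a product probability
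space,
\begin{equation}\label{eq:bourgain}
\|\Pi_mf\|_4\le C_2^m\|f\|_4
\end{equation}
for real $f$, with an absolute constant $C_2$. (The statement for finite
factors extends to $[0,1)$ by martingale approximation.)

\begin{proposition}[Maxima over finitely many boxes]\label{prop:max}
For every $\delta\in(0,1)$ there is a constant $C''_\delta$ with the following
property. Let $\ell\ge d$ and $k\ge C''_\delta\ell$. Let $\cB$ be a nonempty
finite family of anchored boxes, and put $M=\max_{B\in\cB}|S_B|$. Then, for
every real $t$,
\[
\PP[M\le t-2\delta\sqrt\ell]-C|\cB|e^{-\ell/2}
\le\QQ[M\le t]\le
\PP[M\le t+2\delta\sqrt\ell]+C|\cB|e^{-\ell/2}.
\]
The constant $C$ is absolute.
\end{proposition}

\begin{proof}
Put $\eta=\frac12\delta^2e^{-2/\delta^2}$. Let $X$ have law $\PP$, and obtain
$X'$ by resampling each of the $dN$ coordinates independently with probability
$\eta$.

\emph{Resampling moves a count only slightly.} For an anchored box $B$, put
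$f=\ind_B$ and $\xi_n=f(\bX_n)-f(\bX_n')$. These variables are independent and
symmetric, with values in $\{0,\pm1\}$. By \eqref{eq:boxnorm},
\[
\E\xi_n^2=2\sum_I\bigl(1-(1-\eta)^{|I|}\bigr)\|f_I\|_2^2
\le\eta\sum_I2|I|\,\|f_I\|_2^2\le\eta .
\]
We claim that
\begin{equation}\label{eq:move}
\Pr\Bigl[\sum_n\xi_n>\delta\sqrt{N\ell}\Bigr]\le e^{-\ell}.
\end{equation}
If $N<\delta^2\ell$, the event is empty. Otherwise take
$s=2\delta^{-1}\sqrt{\ell/N}\le2\delta^{-2}$. Since
$\E e^{s\xi_n}\le\exp(\eta s^2e^s/2)$, the probability is at most
$\exp(-2\ell+2\eta\ell\delta^{-2}e^s)\le e^{-\ell}$.

\emph{Low-degree substitutes for events.} Let $m_0=\lceil\ell/\eta\rceil$. For
a Borel set $E\subset[0,1)^{dN}$ put
\[
\psi_E=\sum_I(1-\eta)^{|I|}(\ind_E)_I,\qquad\phi_E=\Pi_{m_0}\psi_E .
\]
Thus $\psi_E(x)=\Pr[X'\in E\mid X=x]\in[0,1]$ and
$\|\phi_E-\psi_E\|_2\le e^{-\ell}$. By \eqref{eq:bourgain},
$\|\phi_E^2\|_2\le C_2^{2m_0}$. Choose an integer $m$, at most a constant
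depending on $\delta$ times $\ell$, such that
\[
m\ge2m_0,\qquad8\ell/\sqrt m\le\delta\sqrt\ell,\qquad
C_2^{2m_0}e^{-m/40}\le e^{-\ell}.
\]
Choose $C''_\delta$ so that $k\ge8m$. Then
\begin{equation}\label{eq:phi}
\E_\QQ\phi_E=\PP[E],\qquad\E_\QQ\phi_E^2=\|\phi_E\|_2^2\le\PP[E].
\end{equation}

Let $S=\pm S_B$, and suppose that $E\subset\{S\le\tau\}$ for a real number
$\tau$. By $\psi_E^2\le\psi_E$ and \eqref{eq:move},
\[
\E_\PP\bigl[\phi_E^2\ind_{\{S>\tau+\delta\sqrt\ell\}}\bigr]
\le2e^{-\ell}+2e^{-2\ell}.
\]
Lemma~\ref{lem:smooth} with $\sigma=1$ and $w=\phi_E^2$, followed by the
Cauchy--Schwarz inequality, now gives
\begin{equation}\label{eq:local}
\E_\QQ\bigl[|\phi_E|\ind_{\{S\ge\tau+2\delta\sqrt\ell\}}\bigr]\le Ce^{-\ell/2}.
\end{equation}

\emph{The two inequalities.} For any events $E$ and $F$, put
$\gamma=\E_\QQ[|\phi_E|\ind_{F^c}]$. By \eqref{eq:phi},
\[
\PP[E]\le\sqrt{\PP[E]\,\QQ[F]}+\gamma\le\tfrac12\PP[E]+\tfrac12\QQ[F]+\gamma .
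\]
Hence $\PP[E]\le\QQ[F]+2\gamma$. List the functions $\pm S_B$, $B\in\cB$, as
$Z_1,\ldots,Z_{2|\cB|}$, so that $M=\max_iZ_i$.

First take $E=\{M\le t-2\delta\sqrt\ell\}$ and $F=\{M\le t\}$. The set $F^c$ is
covered by the sets $\{Z_i\ge t\}$. Applying \eqref{eq:local} to each $S=Z_i$
gives $\gamma\le C|\cB|e^{-\ell/2}$. This proves the first inequality.

Next take $E=\{M>t+2\delta\sqrt\ell\}$ and $F=\{M>t\}$. Partition $E$ into sets
$E_i$ according to the first index $i$ with $Z_i>t+2\delta\sqrt\ell$. Then
$\phi_E=\sum_i\phi_{E_i}$, and
\[
E_i\subset\{-Z_i\le-t-2\delta\sqrt\ell\},\qquad F^c\subset\{-Z_i\ge-t\}.
\]
Applying \eqref{eq:local} to $E_i$ and $S=-Z_i$ again gives
$\gamma\le C|\cB|e^{-\ell/2}$. Taking complements proves the second inequality.
\end{proof}

\begin{theorem}[Transfer of the distribution]\label{thm:transfer}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the
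following property. Let $d,N\ge1$, $L\ge d$ and $k\ge C_\varepsilon L$. If
$\QQ$ is the law of $N$ points with $k$-wise independent coordinates, then for
every real $t$,
\[
\PP\Bigl[D_N^*\le t-\varepsilon\sqrt{L/N}\Bigr]-e^{-L}
\le\QQ[D_N^*\le t]\le
\PP\Bigl[D_N^*\le t+\varepsilon\sqrt{L/N}\Bigr]+e^{-L}.
\]
\end{theorem}

\begin{proof}
Take $\cB$ from Proposition~\ref{prop:chain} with $\varepsilon/2$ in place of
$\varepsilon$, and put $M=\max_\cB|S_B|$. We always have $M\le\sqrt ND_N^*$.
Under each of $\PP$ and $\QQ$, the inequality
$\sqrt ND_N^*\le M+\frac\varepsilon2\sqrt L$ fails with probability at most
$e^{-3L}$.

Choose $\ell=cL$, with $c\ge1$ depending only on $\varepsilon$, so that the
error term in Proposition~\ref{prop:max} is at most $e^{-3L}$. Then put
$\delta=\varepsilon/(4\sqrt c)$, so that
$2\delta\sqrt\ell=\frac\varepsilon2\sqrt L$. Both propositions apply if
$C_\varepsilon$ is large enough. Together they give the two inequalities with
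error $2e^{-3L}\le e^{-L}$.
\end{proof}

Any tail bound for independent points can now be transferred. The following one
is an application of Cairoli's inequality \cite{Cai70}; we include the
argument.

\begin{lemma}\label{lem:iid}
For all $d,N\ge1$ and $L>0$,
$\;\PP\bigl[ND_N^*>\sqrt{2NL}+L/3\bigr]\le4e^{d-L}$.
\end{lemma}

\begin{proof}
Take the first $\nu$ terms of an infinite sequence of independent uniform
points, where $\nu$ is an independent Poisson variable with mean $N$. They form
a Poisson process. Let $Z(z)$ be the number of its points in $B_z$ minus
$N\lambda(B_z)$.

Fix a real $\theta$ and a dyadic grid in $[0,1]^d$. For $0\le j\le d$, let
$G_j$ be the maximum of $e^{\theta Z(z)}$ over the grid points with
$z_1=\cdots=z_j=1$. When the other coordinates of $z$ are fixed, $Z(z)$ is a
martingale in $z_j$ for the filtration generated by the points whose $j$th
coordinate is below $z_j$. So for $p>1$ and $z_1=\cdots=z_{j-1}=1$, the maximum
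of $e^{\theta Z(z)/p}$ over $z_{j+1},\ldots,z_d$ is a nonnegative submartingale
in $z_j$. Doob's inequality gives $\E G_{j-1}\le(p/(p-1))^p\,\E G_j$. Let
$p\to\infty$, iterate over $j$, and refine the grid. Since $Z$ is continuous
from below, we obtain
\[
\E\sup_ze^{\theta Z(z)}\le e^d\exp\bigl(N(e^\theta-1-\theta)\bigr).
\]
The last exponent is at most $N\theta^2/(2(1-|\theta|/3))$ for $|\theta|<3$.
The usual Chernoff optimization \cite[Section~2.4]{BLM13} shows that each of
$\sup Z$ and $\sup(-Z)$ exceeds $\tau=\sqrt{2NL}+L/3$ with probability at most
$e^{d-L}$.

If the first $N$ points have an excess greater than $\tau$ in some box and
$\nu\ge N$, then $\sup Z>\tau$. If they have a deficit greater than $\tau$ and
$\nu\le N$, then $\sup(-Z)>\tau$. Each of the events $\nu\ge N$ and $\nu\le N$
has probability at least $1/2$, because the integer $N$ is a median of $\nu$.
They are independent of the points, and the bound follows.
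\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $d,N\ge1$
and $u\in(0,1)$, and define $D$ by \eqref{eq:D}. If $\bX_1,\ldots,\bX_N$ have
$k$-wise independent coordinates with $k\ge C_0D$, then
\[
\Pr\Bigl[D_N^*(\bX_1,\ldots,\bX_N)\le\frac53\sqrt{\frac DN}\Bigr]\ge u .
\]
In particular, for $0<\varepsilon\le1$, the choice
$N=\lceil\frac{25}9D\varepsilon^{-2}\rceil$ gives discrepancy at most
$\varepsilon$ with probability at least $u$, and $k$ need not depend on
$\varepsilon$.
\end{theorem}

\begin{proof}
Put $x=\sqrt{D/N}$. Since $D_N^*\le1$, we may assume $x\le3/5$. Apply
Lemma~\ref{lem:iid} and Theorem~\ref{thm:transfer} with $L=D$, taking the
parameter $\varepsilon$ of the latter to be $1/20$. We get
\[
D_N^*\le\Bigl(\sqrt2+\frac x3+\frac1{20}\Bigr)x\le\frac53x
\]
outside an event of probability at most
$4e^{d-D}+e^{-D}\le(4e^{-2}+e^{-3})(1-u)<1-u$.
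\end{proof}

\begin{corollary}[The leading constant]\label{cor:ratio}
Let $\mu_{N,d}$ be the expected star discrepancy of $N$ independent uniform
points in $[0,1)^d$. Suppose that $d\to\infty$, $k/d\to\infty$ and $N\ge d$.
Then, for any points with $k$-wise independent coordinates,
$D_N^*/\mu_{N,d}\to1$ in probability.
\end{corollary}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Changing one point changes $D_N^*$ by at most $1/N$.
The bounded differences inequality \cite[Theorem~6.2]{BLM13} and
Theorem~\ref{thm:transfer} with $L=d$ give, once $k\ge C_\varepsilon d$,
\[
\QQ\bigl[|D_N^*-\mu_{N,d}|>2\varepsilon\sqrt{d/N}\bigr]
\le2e^{-2\varepsilon^2d}+2e^{-d}.
\]
By \cite{Doe14}, $\mu_{N,d}\ge c\sqrt{d/N}$ for $N\ge d$, with an absolute
constant $c>0$.
\end{proof}

A parity construction shows that the order $d$ in Theorem~\ref{thm:main} cannot
be lowered if the bound is to hold for every $N$.

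\begin{proposition}\label{prop:lower}
For all $d,N\ge1$ there are $N$ points with $(2d-1)$-wise independent
coordinates such that $D_N^*\ge2^{-d-1}$ almost surely.
\end{proposition}

\begin{proof}
Let $\beta$ be a uniform random bit. Given $\beta$, choose the points
independently and uniformly among those whose number of coordinates in
$[1/2,1)$ has parity $\beta$.

A family of at most $2d-1$ coordinates contains all coordinates of at most one
point. Given $\beta$, the selected coordinates of the other points are uniform,
mutually independent, and independent of that point. Their law does not depend
on $\beta$, and the complete point is uniform after averaging over $\beta$. So
the coordinates are $(2d-1)$-wise independent.

One of the sets $[0,1/2)^d$ and $[1/2,1)\times[0,1/2)^{d-1}$ contains no point.
Each has measure $2^{-d}$ and is a difference of two nested anchored boxes.
Hence $2D_N^*\ge2^{-d}$.
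\end{proof}

\section{Realization by one polynomial over a finite field}
\label{sec:field}

The construction in \cite{Suz26b} uses a separate random polynomial for each of
the $d$ coordinates. Theorem~\ref{thm:main} lets one polynomial supply all $dN$
of them. The underlying sample space is due to Joffe \cite{Jof74}.

\begin{definition}[Scalar polynomial construction]\label{def:field}
Let $q\ge dN$ be a prime power and let $1\le k\le dN$. Fix distinct elements
$\zeta_{n,j}\in\F_q$ for $1\le n\le N$ and $1\le j\le d$, and a bijection
$\iota:\F_q\to\{0,\ldots,q-1\}$. Let $F$ be uniformly distributed among the
polynomials in $\F_q[T]$ of degree less than $k$, and set
\[
X_{n,j}=\frac{\iota(F(\zeta_{n,j}))}{q}.
\]
\end{definition}

\begin{theorem}\label{thm:field}
Let $d,N\ge1$ and $u\in(0,1)$, and take $k=\min\{dN,\lceil C_0D\rceil\}$ in
Definition~\ref{def:field}. With probability at least $u$, the resulting points
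satisfy $D_N^*\le2\sqrt{D/N}$.
\end{theorem}

\begin{proof}
By Lagrange interpolation, any $k$ of the values $F(\zeta_{n,j})$ are
independent and uniform on $\F_q$. As in \cite{Suz26b}, we add auxiliary
independent variables, uniform on $[0,1/q)$, to the coordinates. The perturbed
points have $k$-wise independent coordinates, and they are fully independent if
$k=dN$. In either case Theorem~\ref{thm:main} applies to them.

The original and the perturbed points have equal counts in every anchored box
whose corner lies in $\{0,1/q,\ldots,1\}^d$. Every anchored box lies between
two such boxes whose volumes differ by at most $d/q\le1/N$. So the two
discrepancies differ by at most $1/N$, and the original points satisfy
\[
D_N^*\le\frac53\sqrt{\frac DN}+\frac1N
\]
with probability at least $u$. If $N\le4D$, the assertion of the theorem is
trivial. Otherwise $\sqrt{DN}>2D>6$, so $1/N\le\frac16\sqrt{D/N}$.
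\end{proof}

\begin{corollary}[Random-bit cost]
Fix $u\in(0,1)$. If $q$ is the least power of two with $q\ge\max\{2,dN\}$, the
construction of Theorem~\ref{thm:field} uses $O(d\log(2dN))$ random bits. For
$0<\varepsilon\le1$, it attains discrepancy at most $\varepsilon$ with
probability at least $u$ from $N=\lceil4D\varepsilon^{-2}\rceil$ points and
$O(d\log(2d/\varepsilon))$ random bits.
\end{corollary}

\begin{proof}
The polynomial has $k=O(d)$ coefficients, and each takes $\log_2q$ bits.
\end{proof}

\begin{remark}
Proposition~\ref{prop:lower} concerns the order of independence. We do not
claim that this number of random bits is optimal.
\end{remark}

\end{document}
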